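# A Simple Approximation Algorithm for Euclidean Wasserstein Barycenters via a Tree Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-Wasserstein barycenter of $k$ distributions is a distribution whose total transport cost to them is as small as possible. Agarwal, Raghvendra, Shirzadian, and Yao showed that in fixed dimension it can be $(1+\varepsilon)$-approximated in near-linear time. Their proof develops an exact primal-dual algorithm for barycenters on trees and boosts it on a specially built random graph.

We give a short proof of their theorem, with slightly better bounds, that never solves a barycenter problem on a tree. A random tree is used only to write down a penalty for negative mass. One run of multiplicative weights minimizes the penalized flow cost on an ordinary spanner, and a greedy pass turns the result into a distribution. Beyond textbook facts, the only result we use without proof is the well-separated pair decomposition.

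## 1 Introduction

Wasserstein barycenters give a way of averaging probability distributions that respects the geometry of the underlying space. For the 1-Wasserstein distance, finding one amounts to finding $k$ cheap flows that all end at the same unknown distribution. First-order methods produce flows that satisfy this requirement only approximately: the flows end at different measures, and those measures may have negative entries. This paper shows that one explicit convex function pays for repairing both defects.

**1.1 Problem statement.** Let $\|\cdot\|$ be the Euclidean norm on $\mathbb{R}^d$, where $d$ is fixed. For finitely supported distributions $\mu$ and $\nu$, a *transport plan* is a joint distribution of a pair $(x,y)$ with $x\sim\mu$ and $y\sim\nu$. The *1-Wasserstein distance* $w(\mu,\nu)$ is the minimum of $\mathbb{E}\|x-y\|$ over all plans.

The input consists of distributions $\mu_1,\dots,\mu_k$ whose supports have union $X$, with $|X|=n$. Put
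$$\Gamma(\mu)=\sum_{i=1}^k w(\mu_i,\mu),\qquad w^*=\inf_\mu\Gamma(\mu),$$
where $\mu$ ranges over all finitely supported distributions in $\mathbb{R}^d$. We seek a *$(1+\varepsilon)$-approximate barycenter*, meaning a distribution $\widetilde\mu$ with $\Gamma(\widetilde\mu)\le(1+\varepsilon)w^*$.

As usual, $0<\varepsilon\le1$. We assume $n\ge2$, since $n=1$ is trivial. Elementary operations on real numbers, and uniform draws from an interval, take unit time. Nothing is assumed about the masses or the spread of $X$.

**Flows.** A *flow* $f$ on a finite set $Y\subset\mathbb{R}^d$ assigns a nonnegative amount to each directed edge $e=u\to v$ between distinct points of $Y$. Write $\|e\|=\|u-v\|$, and define the cost and the net inflow of $f$ by
$$\text{¢}(f)=\sum_e f(e)\|e\|,\qquad \partial f=\sum_{u\to v}f(u\to v)\,(\mathbf 1_v-\mathbf 1_u).$$
For distributions $\mu,\nu$ on $Y$,
$$\nu=\mu+\partial f\quad\Longrightarrow\quad w(\mu,\nu)\le\text{¢}(f).\tag{1.1}$$
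To see this, decompose $f$ into cycles and paths that lead from surplus points to deficit points. Then drop the cycles and replace each path by a single edge.

**1.2 Related work.** Barycenters are NP-hard to compute when the dimension is part of the input [5], and polynomial-time algorithms are known in fixed dimension [4]. Wang and Xie [19] give a polynomial-time approximation scheme for the 2-Wasserstein version in any dimension. The flow formulation of the 1-Wasserstein version appears in [3, 11].

The closest work is that of Agarwal, Raghvendra, Shirzadian, and Yao [3], whose main theorem we reprove. We know of no other proof of it. They extend the boosting method of Sherman [18] and Zuzic [20], which also underlies near-linear algorithms for geometric transport [2, 14, 15, 17]. Each of their iterations computes an exact tree barycenter and an optimal dual solution. This takes a structure theory of augmenting paths, an implementation with link-cut trees, and a separate construction of the dual weights.

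Boosting normally needs a distortion bound on every edge, whereas a random tree has low distortion only on average. Earlier work closes this gap by building the graph around the tree [3, 15, 17], by perturbing the points to fit the tree [9], or by estimating the expected cost over all random trees [13, 14].

**1.3 Summary of results.** We prove the following.

THEOREM 1.1. *Let $d\ge1$ be fixed, let $\varepsilon\in(0,1]$, and let $\mu_1,\dots,\mu_k$ be distributions in $\mathbb{R}^d$ whose supports together contain $n$ points. In time*
$$O\!\left(nk\,\varepsilon^{-2d-2}\log^4(n/\varepsilon)\log(nk/\varepsilon)\right)$$
*one can compute a distribution $\widetilde\mu$ on $O(n\varepsilon^{-d})$ points such that $\Gamma(\widetilde\mu)\le(1+\varepsilon)w^*$ with probability at least $1/2$.*

Theorem 1.1 of [3] gives the same guarantee with support size $O(n\varepsilon^{-d}\log n)$ and time $O(nk\varepsilon^{-2d-4}\log^5n\log(nk)\log\log n)$. Our statement implies it for every $\varepsilon\in(0,1]$. Indeed, $\log_2(x/\varepsilon)\le\log_2x\cdot\log_2(2/\varepsilon)$ for $x\ge2$, and $\log^5(2/\varepsilon)=O(\varepsilon^{-2})$, so our time bound is $O(nk\varepsilon^{-2d-4}\log^4n\log(nk))$.

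Two ideas account for the simplification.

1. *A penalty replaces the tree solver.* We charge each cluster of a tree for its total mass whenever that total is negative. Greedy cancellation removes all negative mass at a cost no larger than this charge, and a subgradient of the charge can be read off directly. The exact tree algorithm of [3, Theorem 1.2] is therefore not needed, and we do not reprove it.
2. *The search space is measured with tree distances.* Flows still pay Euclidean costs, but multiplicative weights runs over flows of bounded tree length. The width is then constant for every tree, and the tree needs low average stretch on only one fixed near-optimal flow. Any spanner will do, and no moats are needed. The resulting time bound also leaves room to omit the binary search.

We keep the outline of [3]: candidate points from grids around well-separated pairs, then a spanner, then multiplicative weights. Our tree is a pared-down version of those in [3, 10, 14]. Excluding very unlikely cuts by a union bound, so as to remove the dependence on the spread, is an idea from [1, 7, 15]. The penalty is a one-sided version of the classical formula for transport cost on a tree, and the greedy pass adapts the bottom-up matching behind that formula [12, 16]. The optimization is standard entropic mirror descent [8], analyzed as in [6].

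## 2 Removing Negative Mass with a Random Tree

Let $Y\subset\mathbb{R}^d$ be a set of $N\ge2$ points, and set $c=3d$. We construct a random tree on $Y$, define the penalty, and then compute its subgradients.

**2.1 Randomized binary tree.** For nonempty $S\subseteq Y$, let $\ell(S)$ be the sum of the side lengths of the smallest axis-parallel box containing $S$. Thus $\operatorname{diam}(S)\le\ell(S)$.

The nodes of the tree $\mathcal T$ are subsets of $Y$, and the root is $Y$. If a node $S$ has at least two points, take a longest side of its box. Cut it with an orthogonal hyperplane through an independent, uniformly random point of its middle third. The two resulting parts of $S$ are nonempty and become its children.

Write $\mathsf p(S)$ for the parent of $S$. For an edge $e=u\to v$, define its *tree length* $\pi(e)$ to be $\ell(S)$, where $S$ is the lowest node containing both $u$ and $v$. Then $\pi(e)\ge\|e\|$.

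LEMMA 2.1. *(i) If $S_1\supset\dots\supset S_r$ is a downward path of internal nodes, then $\sum_j\ell(S_j)\le c\,\ell(S_1)$ and $\sum_j1/\ell(S_j)\le c/\ell(S_r)$.*

*(ii) The tree, and the tree lengths of any $m$ edges, can be computed in $O(N\log^2N+m\log N)$ time.*

*Proof.* (i) A longest side of the box of $S$ has length at least $\ell(S)/d$. In each child that side is shorter by at least a third, and no side is longer. So $\ell(S_{j+1})\le(1-1/c)\,\ell(S_j)$, and both sums are bounded by geometric series.

(ii) Store the points of a node in $d$ cross-linked, doubly linked lists, one sorted by each coordinate. The ends of the lists give the box. Scanning the list of the cut coordinate from both ends at once finds the smaller child in time proportional to its size. Delete its points from the lists and sort them afresh. A point lies in the smaller child at most $\log_2N$ times and costs $O(\log N)$ each time. Each tree length takes one lowest-common-ancestor query, which ancestor doubling answers in $O(\log N)$ time. ∎

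LEMMA 2.2. *Let $f$ be a flow supported on a set $E$ of $m\ge 1$ edges, with $f$ and $E$ fixed before $\mathcal T$ is drawn. Put $\rho=4\left(1+c^2\ln(4c^2m)\right)$. With probability at least $1/2$,*
$$\sum_{e\in E}f(e)\pi(e)\le\rho\,\text{¢}(f).$$

*Proof.* Fix $e=u\to v$ and let $s(e)=\pi(e)/\|e\|$ be its stretch. Let $S_1\supset S_2\supset\cdots$ be the nodes containing both $u$ and $v$. The cut of $S_j$ is uniform on an interval of length at least $\ell(S_j)/c$. Conditioned on the cuts above it, it therefore separates $u$ from $v$ with probability at most $c\|e\|/\ell(S_j)$. Summing over $j$ and using Lemma 2.1(i), we get for all $t>0$
$$\Pr[s(e)\ge t]\le\mathbb E\Bigg[\sum_{j:\ \ell(S_j)\ge t\|e\|}\frac{c\|e\|}{\ell(S_j)}\Bigg]\le\frac{c^2}{t}.$$

Let $M=4c^2m$. By a union bound, the probability that some edge of $E$ has $s(e)\ge M$ is at most $1/4$. Moreover,
$$\mathbb E[\min\{s(e),M\}]\le1+\int_1^M\frac{c^2}{t}\,dt=\frac\rho4.$$
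By Markov's inequality, $\sum_ef(e)\|e\|\min\{s(e),M\}$ exceeds $\rho\,\text{¢}(f)$ with probability at most $1/4$. If neither event occurs, the claimed inequality holds. ∎

**2.2 The penalty.** For $\sigma\colon Y\to\mathbb{R}$, write $\sigma(S)=\sum_{y\in S}\sigma(y)$, and define
$$P(\sigma)=\sum_{S\in\mathcal T,\ S\ne Y}\ell(\mathsf p(S))\,\max\{0,-\sigma(S)\}.$$
Clearly $P(\sigma)=0$ when $\sigma\ge0$. In general, $P(\sigma)$ pays for making $\sigma$ nonnegative.

LEMMA 2.3. *If $\sigma(Y)\ge0$, then in $O(N)$ time one can find a flow $h$ on $Y$ with $\sigma+\partial h\ge0$ and $\text{¢}(h)\le P(\sigma)$. In particular, if $\sigma(Y)=0$, then $\sigma+\partial h=0$.*

*Proof.* Start with mass $\sigma(y)$ at each point $y$, and process the nodes bottom-up. We maintain the following invariant: just after $S$ is processed, the masses in $S$ sum to $\sigma(S)$, and no two of them have opposite signs. This is trivial at a leaf.

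Let $S$ have children $A$ and $B$. There is nothing to do unless their totals have opposite signs, say $\sigma(A)>0>\sigma(B)$. In that case, while there are a positive point $u\in A$ and a negative point $v\in B$, send mass from $u$ to $v$ until one of the two reaches zero. This restores the invariant. At most $-\sigma(B)$ units are moved, each over a distance at most $\ell(S)$. Hence the cost incurred at $S$ is at most the term of $B$ in $P(\sigma)$.

Let $h$ be the sum of all transfers. The invariant at the root, together with $\sigma(Y)\ge0$, gives $\sigma+\partial h\ge0$. Each transfer makes some mass zero permanently, so there are at most $N$ transfers. Keeping the nonzero points of each node in a linked list, and concatenating the lists of siblings, gives $O(N)$ time. ∎

**2.3 Computing potentials.** Write $\langle\phi,\sigma\rangle=\sum_y\phi(y)\sigma(y)$.

LEMMA 2.4. *Given $\sigma\colon Y\to\mathbb{R}$, in $O(N)$ time one can compute $P(\sigma)$ and a potential $\phi\colon Y\to\mathbb{R}$ such that*

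*(i) $\langle\phi,\sigma'\rangle\le P(\sigma')$ for every $\sigma'$, with equality for $\sigma'=\sigma$, and*

*(ii) $|\phi(u)-\phi(v)|\le c\,\pi(u\to v)$ for all $u\ne v$.*

*Proof.* Let $\mathcal N$ be the set of non-root nodes $S$ with $\sigma(S)<0$, and set
$$\phi(y)=-\sum_{S\in\mathcal N:\ y\in S}\ell(\mathsf p(S)).$$
The tree has $2N-1$ nodes. One upward pass gives all the sums $\sigma(S)$, and one downward pass gives $\phi$. Part (i) follows from $\langle\phi,\sigma'\rangle=\sum_{S\in\mathcal N}\ell(\mathsf p(S))\,(-\sigma'(S))$.

In $\phi(u)-\phi(v)$, the nodes containing both points cancel. By Lemma 2.1(i), the nodes containing only $u$ contribute a total in $[-c\,\pi(u\to v),0]$. Likewise, those containing only $v$ contribute a total in $[0,c\,\pi(u\to v)]$. This proves (ii). ∎

## 3 Approximating the Euclidean Barycenter

We outline the algorithm in Section 3.1, give its steps in Sections 3.2–3.5, and prove Theorem 1.1 in Section 3.6.

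**3.1 High-level overview.** The algorithm has four steps.

1. Deterministically build a candidate support $Y\supseteq X$ and a $(1+\varepsilon)$-spanner $(Y,E)$.
2. Draw the tree $\mathcal T$ on $Y$.
3. Approximately minimize a penalized cost $F$ over families of $k$ flows on $E$.
4. Average the $k$ signed measures at which the flows end, and remove the negative mass with Lemma 2.3.

Both parts of Step 1 use the well-separated pair decomposition of Callahan and Kosaraju [10]. Given $N$ points in $\mathbb{R}^d$ and $s\ge1$, it finds $O(s^dN)$ pairs $\{A,B\}$ of disjoint subsets, with a representative point in each subset, in $O(N\log N+s^dN)$ time. Every pair satisfies $\max\{\operatorname{diam}A,\operatorname{diam}B\}\le\operatorname{dist}(A,B)/s$, and any two distinct points lie on opposite sides of some pair.

For $\delta\in(0,1)$, take $s=2/\delta$ and join the representatives of each pair in both directions. This gives a set of $O(N\delta^{-d})$ edges, which we call a *$\delta$-cover*. For any two distinct points $x,x'$, it contains an edge $a\to b$ with
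$$\|x-a\|+\|x'-b\|\le\delta\|x-x'\|.\tag{3.1}$$

**3.2 Candidate support.** Let $\Lambda$ consist of the $O(\varepsilon^{-d})$ points in $[-6,6]^d$ of the grid with spacing $\varepsilon/(6\sqrt d)$. Every point of norm at most $5$ is within $\varepsilon/6$ of $\Lambda$. Compute a $\tfrac12$-cover $E_0$ of $X$, and set
$$Y=X\cup\{\,a+\|a-b\|\,\xi\ :\ a\to b\in E_0,\ \xi\in\Lambda\,\}.$$
Then $N=|Y|=O(n\varepsilon^{-d})$.

LEMMA 3.1. *Some distribution $\nu^*$ on $Y$ satisfies $\Gamma(\nu^*)\le(1+\varepsilon)w^*$.*

*Proof.* We first show that for all $z\in\mathbb{R}^d$ and $x_1,\dots,x_k\in X$, there is a point $y\in Y$ with
$$\sum_i\|x_i-y\|\le(1+\varepsilon)\sum_i\|x_i-z\|.\tag{3.2}$$
Let $r$ be the mean of the distances $\|x_i-z\|$. Let $x$ be a point nearest to $z$ among the $x_i$, and put $s=\|x-z\|\le r$. Call an index $i$ *near* if $\|x_i-z\|\le3r$. At least $2k/3$ indices are near.

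Suppose first that $\|x_i-x\|\le s/2$ for every near $i$. Replacing $z$ by $x$ lowers each near distance by at least $s/2$, and it raises each other distance by at most $s$. Since $\frac{2k}3\cdot\frac s2=\frac k3\cdot s$, the sum does not increase, and $y=x$ works.

Otherwise, some near $i$ has $\Delta:=\|x_i-x\|>s/2$. Note that $\Delta\le4r$. Let $a\to b\in E_0$ be the edge that (3.1) provides for $x$ and $x_i$, and let $\lambda=\|a-b\|$. Then $\Delta/2\le\lambda\le3\Delta/2\le6r$, and
$$\|z-a\|\le s+\Delta/2\le5\Delta/2\le5\lambda.$$
So some $y\in a+\lambda\Lambda$ is within $\varepsilon\lambda/6\le\varepsilon r$ of $z$. The triangle inequality gives (3.2).

The passage from tuples to distributions is standard (compare [19]). Given a finitely supported $\mu$, draw $z\sim\mu$. Conditioned on $z$, draw each $x_i$ according to an optimal plan between $\mu_i$ and $\mu$. Choose $y$ as in (3.2), and let $\nu$ be its distribution. Then $(x_i,y)$ is a plan between $\mu_i$ and $\nu$, so taking expectations gives $\Gamma(\nu)\le(1+\varepsilon)\Gamma(\mu)$. As $\mu$ was arbitrary, we may take $\nu^*$ to be a minimizer of $\Gamma$ over the compact set of distributions on $Y$. ∎

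**3.3 Graph construction.** Let $E$ be an $\frac\varepsilon3$-cover of $Y$, and let $m=|E|=O(n\varepsilon^{-2d})$. From now on, a *family* is a tuple $\boldsymbol f=\langle f_1,\dots,f_k\rangle$ of flows supported on $E$. Define
$$\text{¢}(\boldsymbol f)=\sum_i\text{¢}(f_i),\qquad\pi(\boldsymbol f)=\sum_i\sum_{e\in E}f_i(e)\pi(e).$$

LEMMA 3.2. *There is a family $\boldsymbol f^*$, not depending on $\mathcal T$, such that $\mu_i+\partial f_i^*=\nu^*$ for all $i$ and $\text{¢}(\boldsymbol f^*)\le(1+\varepsilon)^2w^*$.*

*Proof.* We recall the usual argument that any $x,x'\in Y$ are joined in $E$ by a path of length at most $(1+\varepsilon)\|x-x'\|$. Use induction on $\|x-x'\|$; the case $x=x'$ is trivial. Take $a\to b$ from (3.1). By induction, there are such paths from $x$ to $a$ and from $b$ to $x'$. Together with $a\to b$, they form a path of length at most
$$\left((1+\varepsilon)\tfrac\varepsilon3+1+\tfrac\varepsilon3\right)\|x-x'\|\le(1+\varepsilon)\|x-x'\|.$$
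To obtain $f_i^*$, route an optimal plan from $\mu_i$ to $\nu^*$ along these paths. The cost bound follows from Lemma 3.1. ∎

In particular, $(Y,E)$ is strongly connected, so $N\le m$.

**3.4 Penalized objective.** For any family $\boldsymbol f$, let $\sigma_i=\mu_i+\partial f_i$ and $\bar\sigma=\frac1k\sum_i\sigma_i$. These are signed measures of total mass $1$. Define
$$F(\boldsymbol f)=\sum_{i=1}^k\Big(\text{¢}(f_i)+P(\sigma_i-\bar\sigma)+P(\bar\sigma)\Big).$$
The three terms pay for moving $\mu_i$ to $\sigma_i$, from there to $\bar\sigma$, and from there to a distribution.

LEMMA 3.3. *From any family $\boldsymbol f$, one can compute in $O(km)$ time a distribution $\widetilde\mu$ on $Y$ with $\Gamma(\widetilde\mu)\le F(\boldsymbol f)$.*

*Proof.* Lemma 2.3 applied to $\bar\sigma$ gives a flow $h$ for which $\widetilde\mu=\bar\sigma+\partial h$ is a distribution. Applied to $\sigma_i-\bar\sigma$, which has total mass $0$, it gives a flow $h_i$ with $\sigma_i+\partial h_i=\bar\sigma$. Hence
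$$\widetilde\mu=\mu_i+\partial(f_i+h_i+h).$$
The flow $f_i+h_i+h$ costs at most the $i$-th summand of $F(\boldsymbol f)$. Now apply (1.1) and sum over $i$. ∎

Next we show that $F$ has subgradients that are bounded relative to tree lengths. Put $L=3c+1$.

LEMMA 3.4. *Given a family $\boldsymbol f$, in $O(km)$ time one can compute $F(\boldsymbol f)$ and a vector $\boldsymbol g=(g_i(e))_{i\le k,\,e\in E}$ such that $|g_i(e)|\le L\pi(e)$ for all $i$ and $e$, and*
$$F(\boldsymbol f)-F(\boldsymbol f')\le\langle\boldsymbol g,\boldsymbol f-\boldsymbol f'\rangle\quad\text{for every family }\boldsymbol f'.$$

*Proof.* Apply Lemma 2.4 to $\bar\sigma$ to obtain $\phi_0$, and to each $\sigma_i-\bar\sigma$ to obtain $\phi_i$. This also gives $F(\boldsymbol f)$. Put $\psi_i=\phi_i+\phi_0-\frac1k\sum_{j=1}^k\phi_j$. Let $\sigma_i'$ and $\bar\sigma'$ be the measures associated with $\boldsymbol f'$. By Lemma 2.4(i),
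$$F(\boldsymbol f')\ge\sum_i\Big(\text{¢}(f_i')+\langle\phi_i,\sigma_i'-\bar\sigma'\rangle+\langle\phi_0,\bar\sigma'\rangle\Big)=\sum_i\Big(\text{¢}(f_i')+\langle\psi_i,\mu_i+\partial f_i'\rangle\Big),$$
with equality when $\boldsymbol f'=\boldsymbol f$. The right side is affine in $\boldsymbol f'$, and we let $\boldsymbol g$ be its gradient:
$$g_i(u\to v)=\|u-v\|+\psi_i(v)-\psi_i(u).$$
The required inequality follows. Finally, Lemma 2.4(ii) and $\|e\|\le\pi(e)$ give $|g_i(e)|\le(1+3c)\pi(e)$. ∎

**3.5 Multiplicative weights.** Let $\boldsymbol0$ be the family of zero flows. If $F(\boldsymbol0)=0$, then Lemma 3.3 already gives an exact barycenter, so assume $F(\boldsymbol0)>0$.

Let $J$ consist of the $km$ pairs $(i,e)$ and one extra slack index. With $\rho$ as in Lemma 2.2, set
$$R=4\rho F(\boldsymbol0),\qquad\eta=\frac{\varepsilon}{64L^2\rho^2},\qquad\tau=\left\lceil\eta^{-2}\ln|J|\right\rceil.$$
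Give every index in $J$ weight $1$. For $t=1,\dots,\tau$, do the following.

1. Normalize the weights to a probability vector $q^t$, and set $f_i^t(e)=R\,q^t_{(i,e)}/\pi(e)$.
2. Compute $F(\boldsymbol f^t)$ and $\boldsymbol g^t$ by Lemma 3.4. Set $\theta^t_{(i,e)}=g_i^t(e)/(L\pi(e))\in[-1,1]$, and let $\theta^t$ be $0$ at the slack index.
3. Multiply the weight of each $j\in J$ by $1-\eta\theta_j^t$.

Finally, apply Lemma 3.3 to the family $\boldsymbol f^t$ with the smallest value of $F$, and output the resulting distribution $\widetilde\mu$.

LEMMA 3.5. *Every family $\boldsymbol f$ with $\pi(\boldsymbol f)\le R$ satisfies $\min_tF(\boldsymbol f^t)\le F(\boldsymbol f)+2\eta LR$.*

*Proof.* Define a probability vector $q$ on $J$ by $q_{(i,e)}=f_i(e)\pi(e)/R$, with the remaining mass on the slack index. By Lemma 3.4,
$$F(\boldsymbol f^t)-F(\boldsymbol f)\le\langle\boldsymbol g^t,\boldsymbol f^t-\boldsymbol f\rangle=LR\,\langle\theta^t,q^t-q\rangle.\tag{3.3}$$

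Round $t$ multiplies the total weight by $1-\eta\langle\theta^t,q^t\rangle\le\exp(-\eta\langle\theta^t,q^t\rangle)$. It multiplies the weight of $j$ by at least $\exp(-\eta\theta_j^t-\eta^2)$, because $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$. No weight exceeds the total, so for every $j\in J$,
$$-\eta\sum_t\theta_j^t-\eta^2\tau\le\ln|J|-\eta\sum_t\langle\theta^t,q^t\rangle.$$
Averaging over $j\sim q$ and dividing by $\eta\tau$ gives
$$\frac1\tau\sum_t\langle\theta^t,q^t-q\rangle\le\eta+\frac{\ln|J|}{\eta\tau}\le2\eta.$$
The lemma now follows from (3.3). ∎

**3.6 Analysis.** We now prove Theorem 1.1.

**Approximation ratio.** Let $\boldsymbol f^*$ be the family from Lemma 3.2. All its flows end at the distribution $\nu^*$, so its penalties vanish, and
$$F(\boldsymbol f^*)=\text{¢}(\boldsymbol f^*)\le(1+\varepsilon)^2w^*\le4w^*.$$
Apply Lemma 2.2 to the single flow $\sum_if_i^*$. With probability at least $1/2$,
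$$\pi(\boldsymbol f^*)\le4\rho w^*.$$
Assume that this holds; the rest of the argument is deterministic.

Lemma 3.3 gives $w^*\le F(\boldsymbol0)$, and hence $\pi(\boldsymbol f^*)\le R$. In the other direction, Lemma 3.4 applied at $\boldsymbol0$ gives
$$F(\boldsymbol0)\le F(\boldsymbol f^*)+L\,\pi(\boldsymbol f^*)\le8L\rho w^*.$$
Thus $R\le32L\rho^2w^*$, and so $2\eta LR\le\varepsilon w^*$. By Lemmas 3.3 and 3.5,
$$\Gamma(\widetilde\mu)\le F(\boldsymbol f^*)+2\eta LR\le(1+\varepsilon)^2w^*+\varepsilon w^*\le(1+4\varepsilon)w^*.$$
Running the algorithm with $\varepsilon/4$ in place of $\varepsilon$ gives the ratio $1+\varepsilon$. The output is supported on $Y$, which has $O(n\varepsilon^{-d})$ points.

**Running time.** Merging the input supports takes $O(nk\log n)$ time. Constructing $Y$, $E$, $\mathcal T$, and the tree lengths takes $O(n\varepsilon^{-2d}\log^2(n/\varepsilon))$ time. Each round, and also the final use of Lemma 3.3, takes $O(km)=O(nk\varepsilon^{-2d})$ time. Since $\rho=O(\log(n/\varepsilon))$, the number of rounds is
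$$\tau=O\!\left(\varepsilon^{-2}\log^4(n/\varepsilon)\log(nk/\varepsilon)\right).$$
The total is the bound stated in Theorem 1.1, for every outcome of the random cuts. ∎

## 4 Conclusion

Near-linear approximation of the Euclidean 1-Wasserstein barycenter does not require an exact algorithm on trees. It suffices to have a convex upper bound on the cost of removing negative mass, and one tree that is good on average for one fixed flow. Two questions remain.

- Randomness enters only through Lemma 2.2. Deterministic near-linear algorithms are known for transport [13, 14]. Is there an equally short deterministic argument for barycenters?
- The factor $\varepsilon^{-2d}$ arises because the candidate set and the spanner each contribute $\varepsilon^{-d}$. Can one construction serve both purposes at the price of a single such factor?

## References

[1] P. K. Agarwal, K. Fox, D. Panigrahi, K. R. Varadarajan, and A. Xiao. Faster algorithms for the geometric transportation problem. In *Proc. 33rd International Symposium on Computational Geometry*, pages 7:1–7:16, 2017.

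[2] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. In *Proc. 35th Annual Symposium on Discrete Algorithms*, pages 4514–4529, 2024.

[3] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Efficient approximation algorithm for computing Wasserstein barycenter under Euclidean metric. In *Proc. 36th Annual Symposium on Discrete Algorithms*, 2025.

[4] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *Journal of Machine Learning Research*, 22(44):1–19, 2021.

[5] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM Journal on Mathematics of Data Science*, 4(1):179–203, 2022.

[6] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

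[7] A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, and T. Wagner. Scalable nearest neighbor search for optimal transport. In *Proc. 37th International Conference on Machine Learning*, 2020.

[8] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

[9] L. Beretta, V. Cohen-Addad, R. Jayaram, and E. Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. arXiv:2508.06774, 2025.

[10] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42(1):67–90, 1995.

[11] G. Carlier, E. Chenchene, and K. Eichinger. Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765, 2023.

[12] M. S. Charikar. Similarity estimation techniques from rounding algorithms. In *Proc. 34th Annual ACM Symposium on Theory of Computing*, pages 380–388, 2002.

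[13] E. Fox. A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs. arXiv:2307.07440, 2023.

[14] E. Fox and J. Lu. A deterministic near-linear time approximation scheme for geometric transportation. In *Proc. 64th Annual Symposium on Foundations of Computer Science*, pages 1301–1315, 2023.

[15] K. Fox and J. Lu. A near-linear time approximation scheme for geometric transportation with arbitrary supplies and spread. arXiv:1907.04426, 2019.

[16] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *Proc. 3rd International Workshop on Statistical and Computational Theories of Vision*, 2003.

[17] A. B. Khesin, A. Nikolov, and D. Paramonov. Preconditioning for the geometric transportation problem. In *Proc. 35th International Symposium on Computational Geometry*, pages 15:1–15:14, 2019.

[18] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. In *Proc. 28th Annual Symposium on Discrete Algorithms*, pages 772–780, 2017.

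[19] J. Wang and W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.

[20] G. Zuzic. A simple boosting framework for transshipment. In *Proc. 31st Annual European Symposium on Algorithms*, 2023. arXiv:2110.11723.
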